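# On generic local minimizers of generalized semi-infinite problems with conic and nonsmooth lower levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Still showed that, at a local minimizer of a generic linear generalized semi-infinite problem in $n$ variables with Slater's condition, exactly $n$ constraints are active and the lower level solutions are nondegenerate. We extend this to lower levels built from $C^2$-functions and an arbitrary closed proper convex function, such as the indicator of a closed convex set. For a concave objective and jointly convex lower level Lagrangians, the conclusion holds for almost all linear perturbations of the objectives and shifts of the right-hand sides, at every local minimizer where the lower level problems have Kuhn-Tucker points. For linear inequalities this removes Slater's condition and lets three of the four coefficient matrices be fixed arbitrarily. Without convexity of the data, a small random perturbation almost surely makes every local minimizer nondegenerate at which a boundedness condition and Robinson's constraint qualification hold. Both results rest on one principle: local minimizers at which the constraint functions have proximal subgradients almost surely avoid any prescribed null set.

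**Keywords:** Generalized semi-infinite programming, conic programming, local reduction, genericity, proximal subgradients.

**Mathematics Subject Classification:** 90C34, 90C31, 49J52

## 1 Introduction

The object of this paper is the problem

$$\text{(GSIP)}:\quad \min_{x\in\mathbb R^n} F(x)\quad\text{s.t.}\quad \varphi_l(x,y):=G_l(x,y)+h(g(x,y))\ge 0\quad\text{for all } y\in\mathbb R^m,\ l\in J,$$

where $J=\{1,\dots,p\}$. The functions $F$, $G_l$ and $g:\mathbb R^{n+m}\to\mathbb R^q$ are of class $C^2$, and $h:\mathbb R^q\to\mathbb R\cup\{\infty\}$ is closed, proper and convex. If $h$ is the indicator function of a closed convex set $K$, the constraints read

$$G_l(x,y)\ge0\quad\text{for all } y\in Y(x)=\{y\mid g(x,y)\in K\}.$$

The usual problem has $K=\mathbb R^q_+$. Other choices give second order cone or semidefinite index sets. We ask whether the lower level solutions are typically nondegenerate at the local minimizers of (GSIP), as the local reduction approach requires.

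For linear data, $K=\mathbb R^q_+$ and Slater's condition, Stein and Still [17, Theorem 3] proved that this holds generically and that exactly $n$ constraints are active. They conjectured generic nondegeneracy for nonlinear data, which was known for standard semi-infinite problems [11]. Günzel, Jongen and Stein [7] established it in the form of the Symmetric Reduction Ansatz. Their setting is the constraint $\max\{G,-g_1,\dots,-g_q\}\ge0$ for all $y$, that is, the case $p=1$, $h=\max$ of our model. Jongen and Shikhman [10] extended the analysis to all Kuhn-Tucker points. These results concern finitely many smooth inequalities and genericity in a function space. They do not cover general $K$, and they say nothing about thin families such as linear problems with prescribed matrices.

Generic nondegeneracy of a single program is well understood; see [16] for nonlinear, [1, 13] for conic and [4] for semialgebraic composite problems. For lower levels with smooth inequalities, Jiang, He, Hong and Zhang [9] showed that a random perturbation gives nondegeneracy for almost every $x$, but in general not for every $x$. This leaves open whether the upper level minimizers lie in the exceptional set. In bilevel problems they can do so stably [17].

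We prove three results.

- Local minimizers at which the constraint functions have proximal subgradients almost surely avoid any given null set (Theorem 1). In this situation, whatever holds in the lower level for almost every $x$ holds at the minimizers.
- Under a convexity assumption on the lower level Lagrangians, almost all affine perturbations give nondegeneracy at every local minimizer where the lower level problems have Kuhn-Tucker points. If the Lagrangians are jointly convex and $F$ is concave, exactly $n$ constraints are active (Theorem 2). This contains the theorem of Stein and Still, without Slater's condition (Corollary 1).
- For arbitrary $C^2$-data, any $p$ and any $h$, a small random perturbation almost surely gives nondegeneracy at every local minimizer satisfying a boundedness condition and Robinson's constraint qualification (Theorem 3). This extends the density of the nondegeneracy condition of [7] from $h=\max$ to all closed proper convex functions.

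We treat local minimizers only, and we claim openness of the set of good data only for linear inequality problems.

Section 2 defines nondegeneracy. Section 3 proves the avoidance of null sets. Section 4 deals with linear and convex problems, and Section 5 with nonconvex problems.

## 2 Nondegeneracy and local reduction

A *rational ball* is a closed ball with rational center and radius. The vector of ones is $\mathbf 1$, and $C$ denotes various constants. We use the following facts; see [6] for (M1), (M2) and [12] for (M3).

**(M1)** A locally Lipschitz map from a subset of $\mathbb R^s$ to $\mathbb R^s$ sends null sets to null sets, and almost all of its fibres are countable. If its domain is open, almost every value is attained only at points where the map is differentiable with nonsingular Jacobian.

**(M2)** If $v:\mathbb R^n\to\mathbb R^j$ is locally Lipschitz, $j\le n$, and $N$ is null, then $N\cap v^{-1}(\beta)$ has Hausdorff measure $\mathcal H^{n-j}$ zero for almost all $\beta$.

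**(M3)** Projections of Borel subsets of products of Polish spaces are measurable for the completion of every $\sigma$-finite Borel measure. Hence so is the infimum of a Borel function over some of its variables.

The exceptional sets to which we apply Fubini's theorem are projections of Borel sets, or are defined by countably many inequalities between such infima. They are therefore measurable.

The lower level problems and their Lagrangians are

$$Q_l(x):\ \min_y\ \varphi_l(x,y),\qquad L_l(x,y,\lambda)=G_l(x,y)+\lambda\cdot g(x,y).$$

Lower levels of this form, with polyhedral $h$, also appear in [15]. We call $(y,\lambda)$ a *Kuhn-Tucker point* of $Q_l(x)$, and $\lambda$ a *multiplier* at $y$, if

$$\lambda\in\partial h(g(x,y)),\qquad \nabla_yL_l(x,y,\lambda)=0 .$$

For finite $h$, the directional derivative of $\varphi_l$ is the support function of the compact convex set

$$\{\nabla_{(x,y)}L_l(x,y,\lambda)\mid \lambda\in\partial h(g(x,y))\}.\tag{1}$$

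So if a function touches $\varphi_l$ from below at $(x,y)$ and is differentiable there, its gradient lies in (1). The same argument in $y$ alone shows that, for finite $h$, local minimizers of $Q_l(x)$ have multipliers.

Let $\Pi(u)=\operatorname{argmin}_z\{h(z)+\frac12|z-u|^2\}$ be the proximal map. It is Lipschitz, and $\lambda\in\partial h(z)$ is equivalent to $z=\Pi(z+\lambda)$. With $u=g(x,y)+\lambda$, the Kuhn-Tucker conditions become

$$H_l(x,y,u):=\big(\nabla_yL_l(x,y,u-\Pi(u)),\ g(x,y)-\Pi(u)\big)=0.\tag{2}$$

Fix a Borel set $\mathcal R\subset\mathbb R^q$ of full measure at whose points $\Pi$ is differentiable. For semialgebraic $h$ we take the largest open set on which $\Pi$ is $C^1$. A Kuhn-Tucker point is *nondegenerate* if $u\in\mathcal R$ and $D_{(y,u)}H_l(x,y,u)$ is nonsingular. Such a point is isolated. Since the multipliers at $y$ form a convex set, its multiplier is unique.

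At a feasible point $\bar x$, a pair $(l,y)$ is *active* if $\varphi_l(\bar x,y)=0$.

**Definition.** A local minimizer $\bar x$ of (GSIP) is *nondegenerate* if the following conditions hold.

**(N1)** There are finitely many active pairs $(l,y)$, and each belongs to a nondegenerate Kuhn-Tucker point $(y,\lambda)$ of $Q_l(\bar x)$.

**(N2)** The corresponding vectors $\nabla_xL_l(\bar x,y,\lambda)$ are linearly independent, and $\nabla F(\bar x)$ is a combination of them with positive coefficients.

**(N3)** For some $\varepsilon>0$ we have $F(x)\ge F(\bar x)+\varepsilon|x-\bar x|^2$ for all feasible $x$ near $\bar x$.

For $K=\mathbb R^q_+$, the condition $u\in\mathcal R$ is strict complementarity. Nonsingularity of the Jacobian then means that the active gradients are linearly independent and that $D^2_yL_l$ is nonsingular on the tangent space. So (N1) is the assumption $\mathrm{A2_{GSIP}}$ of [17]. For $h=\max$ one obtains the same conditions for the epigraph form of the lower level, as in [7]. For the semidefinite cone, (N1) includes strict complementarity and constraint nondegeneracy in the sense of [1].

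The first lemma is a version of the argument of Spingarn and Rockafellar [16].

**Lemma 1.** *Fix $x$ and $l$. For almost all $(d,b)$, every Kuhn-Tucker point of $\min_y\, G_l(x,y)-d\cdot y+h(g(x,y)-b)$ is nondegenerate.*

PROOF. These points are the solutions of $H_l(x,y,u)=(d,b)$. Apply (M1) to the locally Lipschitz map $H_l(x,\cdot,\cdot)$ and the null set $\mathbb R^m\times(\mathbb R^q\setminus\mathcal R)$. □

For nonconvex problems we shall need two assumptions at a feasible point $\bar x$.

**A1** There is a compact set outside which $\varphi_l(x,\cdot)>0$ for all $l$ and all $x$ near $\bar x$.

**A2** For each active pair $(l,y)$, the only normal vector $\nu$ to $\operatorname{dom}h$ at $g(\bar x,y)$ with $D_yg(\bar x,y)^T\nu=0$ is $\nu=0$.

A2 is Robinson's constraint qualification, and it is automatic for finite $h$. For $K=\mathbb R^q_+$, both conditions follow from the standing assumptions of [17], namely uniform compactness of $Y(x)$ and the Mangasarian-Fromovitz condition.

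Under A1 and A2, exact penalization makes $h$ finite. With the conjugate function $h^*$, put

$$h_\rho(z)=\sup_{|\lambda|\le\rho}\{\lambda\cdot z-h^*(\lambda)\}.$$

For large $\rho$ this convex function is finite and $\rho$-Lipschitz, and it increases to $h$ as $\rho\to\infty$.

**Lemma 2.** *Let A1 and A2 hold at $\bar x$. Let $Z$ be a rational ball whose interior contains the compact set in A1. Then there is an integer $\rho$ such that replacing $h$ by $h_\rho$ and restricting $y$ to $Z$ changes neither the feasible set near $\bar x$ nor the active pairs at $\bar x$. Moreover, each multiplier $\lambda$ of the new problem at an active pair is a multiplier of the original one, and the two proximal maps agree near $g(\bar x,y)+\lambda$.*

PROOF. Suppose $\lambda\in\partial h_\rho(z)$ and $|\lambda|<\rho$. Then $\lambda$ is a local, hence global, maximizer of the concave function $\lambda\cdot z-h^*(\lambda)$. Thus $h_\rho(z)=h(z)$ and $\lambda\in\partial h(z)$. By continuity of the proximal map of $h_\rho$, the two proximal maps agree near $z+\lambda$.

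Put $\varphi_l^\rho=G_l+h_\rho\circ g\le\varphi_l$. By the preceding paragraph it suffices to find $\rho$ with the following property: for $x$ near $\bar x$, every minimizer of $\varphi^\rho_l(x,\cdot)$ on $Z$ with value $\le0$ is interior to $Z$ and has only multipliers of norm less than $\rho$.

If there is no such $\rho$, we find $l$, $\rho_i\to\infty$, $x_i\to\bar x$ and offending minimizers $y_i\to y$. Monotonicity in $\rho$ gives $\varphi_l^\rho(\bar x,y)\le0$ for every large $\rho$. So $(l,y)$ is active, and $y_i$ is eventually interior. Hence there are multipliers $\lambda_i$ at $y_i$ with $|\lambda_i|=\rho_i$. A cluster point $\nu$ of $\lambda_i/\rho_i$ is a unit vector with $D_yg(\bar x,y)^T\nu=0$. With $z_i=g(x_i,y_i)$, every $z\in\operatorname{dom}h$ satisfies

$$h(z)\ge h_{\rho_i}(z_i)+\lambda_i\cdot(z-z_i),$$

and $h_{\rho_i}(z_i)$ is bounded below. Division by $\rho_i$ gives $\nu\cdot(z-g(\bar x,y))\le0$, contrary to A2. □

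**Remark.** Let $h$ be semialgebraic and let A1, A2 and (N1) hold. The Implicit Function Theorem, applied to (2), continues each active pair to a $C^1$-branch $y(x)$ of Kuhn-Tucker points. By the last proof, an infeasible $x$ near $\bar x$ has a lower level solution with negative value and bounded multiplier. This solution must lie on one of the branches. Near $\bar x$ the feasible set is therefore given by the finitely many inequalities $\varphi_l(x,y(x))\ge0$, which is the local reduction. For general $h$, nondegeneracy is a condition at a single point, and we do not assert that $C^1$-branches exist.

## 3 Local minimizers and null sets

Let $\Theta$ be a Polish space with a $\sigma$-finite Borel measure. In this section we study the finite problems

$$\text{(NLP)}:\quad\min_x\ f(\theta,x)-c\cdot x\quad\text{s.t.}\quad v_l(\theta,x)\ge\beta_l,\quad l\in J,$$

with parameters $(\theta,c,\beta)\in\Theta\times\mathbb R^n\times\mathbb R^p$, where $p=0$ is allowed. The function $f$ is Borel, and $C^2$ in $x$. The $v_l$ are arbitrary Borel functions with values in $[-\infty,\infty]$. We often suppress $\theta$. For a rational ball $U$, let $V_U(\theta,c,\beta)$ be the optimal value under the extra constraint $x\in U$.

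A vector $\xi$ is a *proximal subgradient* of $v$ at $\bar x$ if $v(\bar x)$ is finite and, for some $k$,

$$v(x)\ge v(\bar x)+\xi\cdot(x-\bar x)-k|x-\bar x|^2\quad\text{near }\bar x.\tag{3}$$

We call $\bar x$ *supported* if every $v_l$ has a proximal subgradient at $\bar x$.

The next lemma is Clarke's observation that almost all problems are calm [2].

**Lemma 3.** *Let the $v_l$ be finite and continuous in $x$. For almost all $(\theta,c,\beta)$, every local minimizer of (NLP) is, for some $\kappa\ge0$, an unconstrained local minimizer of*

$$f(x)-c\cdot x+\kappa\, s(x),\qquad s(x)=\max\{0,\ \beta_l-v_l(x),\ l\in J\}.$$

PROOF. The function $V_U$ is monotone in $\beta$ on each line with direction $\mathbf 1$. By Lebesgue's differentiation theorem and Fubini's theorem, at almost every parameter with $V_U<\infty$ there is $\kappa$ such that $V_U(\beta-s\mathbf 1)\ge V_U(\beta)-\kappa s$ for small $s\ge0$. By monotonicity it is enough to test $s=2^{-i}$, so this condition is measurable.

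Given a local minimizer $\bar x$, choose $U$ such that $\bar x$ is interior to $U$ and attains $V_U$. For $x$ near $\bar x$ we get

$$f(x)-c\cdot x\ge V_U(\beta-s(x)\mathbf 1)\ge V_U(\beta)-\kappa s(x).\qquad\square$$

**Theorem 1.** *Let $N\subset\Theta\times\mathbb R^n$ be a null set. For almost all $(\theta,c,\beta)$, every supported local minimizer $\bar x$ of (NLP) has the following properties.*

*(a) $(\theta,\bar x)\notin N$.*

*(b) For any choice of proximal subgradients $\xi_l$ of the active $v_l$ at $\bar x$, the $\xi_l$ are linearly independent and $\nabla f(\bar x)-c=\sum_l\mu_l\xi_l$ with all $\mu_l>0$.*

*(c) The objective grows at least quadratically on the feasible set near $\bar x$.*

Part (a) is the essential point. It is a counterpart, for constraints, of Jensen's lemma on semiconvex functions [3, Lemma A.3]. The proof of (b) uses Minty's parametrization, as in [5], and (c) is a standard consequence of Alexandrov's theorem.

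PROOF. We may take $N$ to be Borel. There are finitely many possible active sets, and the inactive constraints hold throughout a neighborhood of a supported point. We may therefore assume that all $p$ constraints are active at $\bar x$.

*Step 1: Reduction of (a) and (b) to semiconvex functions.* Given $\bar x$ and the $\xi_l$, choose a rational ball $U$ with $\bar x$ in its interior, and integers $k,k'$, such that $\bar x$ attains $V_U$, the inequalities (3) hold on $U$, and $|\xi_l+2k\bar x|\le k'$. Put

$$\tilde v_l(\theta,x)=\sup_{|\zeta|\le k'}\Big\{\zeta\cdot x-k|x|^2+\inf_{x'\in U}\big(v_l(\theta,x')-\zeta\cdot x'+k|x'|^2\big)\Big\}.$$

On $U$ this function lies between the paraboloid in (3) and $v_l$. So $\tilde v_l(\bar x)=\beta_l$, the vector $\xi_l$ is a proximal subgradient of $\tilde v_l$, and $\bar x$ remains a minimizer on $U$ when $v_l$ is replaced by $\tilde v_l$.

Only those $\theta$ matter for which the inner infima are finite, and the supremum can be taken over rational $\zeta$. By (M3), $\tilde v_l$ is Borel after a null set of $\theta$ has been discarded. There are countably many triples $(U,k,k')$. In Steps 2 and 3 we may thus assume that $v_l+k|\cdot|^2$ is finite and convex, and that $\bar x\in\operatorname{int}U$ attains $V_U$. Every proximal subgradient $\xi_l$ at any point $x$ then satisfies

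$$v_l(x')\ge v_l(x)+\xi_l\cdot(x'-x)-k|x'-x|^2\quad\text{for all }x'.\tag{4}$$

Also $V_U=\sup_{i\in\mathbb N}\min_{x\in U}\{f(x)-c\cdot x+i\,s(x)\}$ is now Borel. So minimality on $U$ is a Borel condition.

*Step 2: Proof of (b).* If $\xi_l\cdot e\ge0$ for all $l$, then $s(\bar x+te)=O(t^2)$ for $t\downarrow0$. Lemma 3 gives $(\nabla f(\bar x)-c)\cdot e\ge0$. By Farkas' lemma, $\nabla f(\bar x)-c=\sum\mu_l\xi_l$ with $\mu\ge0$.

Fix $\theta$ and $I\subset J$. Let $\Gamma_I$ consist of all pairs $(\sigma,r)$ with

$$\sigma=(x,\mu_I),\quad \mu_I\ge0,\qquad r=\Big(\sum_{l\in I}\mu_l\xi_l-\nabla f(x),\ v_I(x)\Big),$$

where the $\xi_l$ are any proximal subgradients at $x$. Put $\psi(\sigma)=\sum_{l\in I}\mu_lv_l(x)-f(x)$. For $\sigma,\sigma'$ in a bounded set, (4) and the local Lipschitz continuity of the $v_l$ give

$$\psi(\sigma')\ge\psi(\sigma)+r\cdot(\sigma'-\sigma)-C|\sigma'-\sigma|^2 .$$

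Adding two such inequalities yields $(r-r')\cdot(\sigma-\sigma')\ge-2C|\sigma-\sigma'|^2$. With $a=r+(2C+1)\sigma$ it follows that $|\sigma-\sigma'|\le|a-a'|$. So $\sigma$ and $r$ are Lipschitz functions of $a$.

By (M1), for almost all $(c,\beta_I)$ there are only countably many $\sigma$ with $(\sigma,(-c,\beta_I))\in\Gamma_I$. For almost all values of the remaining $\beta_l$, none of the corresponding points $x$ satisfies $v_l(x)=\beta_l$ for an index $l\notin I$.

Apply this to $\bar x$ and $I=\{l\mid\mu_l>0\}$. Since all constraints are active, $I=J$. A linear dependence among the $\xi_l$ would now give a whole segment of multipliers, contrary to countability. This proves (b). In particular, we may assume $p\le n$.

*Step 3: Proof of (a).* By (M2), for almost all $(\theta,\beta)$ the set

$$N'=\{x\in\operatorname{int}U\mid(\theta,x)\in N,\ v(x)=\beta\}$$

is $\mathcal H^{n-p}$-null. Fix such a pair $(\theta,\beta)$. Let $\mathcal T$ be the set of triples $(x,c,\Xi)$ such that

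- $x\in N'$ attains $V_U(\theta,c,\beta)$,
- the rows of $\Xi$ are linearly independent proximal subgradients of $v_1,\dots,v_p$ at $x$,
- $\nabla f(x)-c=\Xi^T\mu$ with $\mu\ge0$.

In view of (b), it suffices to show that the vectors $c$ occurring in $\mathcal T$ form a null set. By countable covering, we may restrict $\mathcal T$ to a small neighborhood of one of its points $(x_0,c_0,\Xi_0)$. There the multipliers and the right inverses $\Xi^+=\Xi^T(\Xi\Xi^T)^{-1}$ are bounded.

Take two triples $(x,c,\Xi)$ and $(x',c',\Xi')$ in this neighborhood, and write $f_c(x)=f(x)-c\cdot x$. Since $v(x)=v(x')$, inequality (4) gives $\Xi(x'-x)\le k|x'-x|^2\mathbf 1$. As $\mu\ge0$, we obtain

$$f_c(x')\le f_c(x)+C|x'-x|^2.\tag{5}$$

For $e\in\ker\Xi'$ put $x''=x'+e+2k|e|^2\,\Xi'^+\mathbf 1$. There is $\delta>0$, uniform on the neighborhood, such that $|e|\le\delta$ implies $x''\in U$ and $|x''-x'|^2\le2|e|^2$. Then $v(x'')\ge\beta$ by (4). The minimality of $x$ and the equation $(\nabla f(x')-c')\cdot e=0$ give

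$$f_c(x)\le f_c(x'')\le f_c(x')+(c'-c)\cdot e+C|e|^2.\tag{6}$$

From (5) and (6),

$$(c-c')\cdot e\le C|e|^2+C|x-x'|^2\qquad\text{for } e\in\ker\Xi',\ |e|\le\delta.$$

Let $P'$ and $P_0$ be the orthogonal projections onto $\ker\Xi'$ and $\ker\Xi_0$. Shrink the neighborhood so that $|x-x'|\le\delta$ and $\|P'-P_0\|\le\frac12$. Choose $e$ in the direction $P'(c-c')$, with length $|x-x'|$, or with arbitrarily small length if $x=x'$. This gives $|P'(c-c')|\le2C|x-x'|$, and hence

$$|c-c'|\le4C|x-x'|+2\,|(I-P_0)(c-c')|.$$

Thus $c$ is a Lipschitz function of the pair $(x,(I-P_0)c)$, which lies in a copy of $N'\times\mathbb R^p$. This product is $\mathcal H^n$-null, because the product of a set of diameter $r\le1$ with a unit $p$-cube is covered by $O(r^{-p})$ sets of diameter $O(r)$. Its Lipschitz image in $\mathbb R^n$ is null, and (a) follows.

*Step 4: Proof of (c).* We return to the original $v_l$. Fix $U,\theta,\beta$ such that $U$ contains a feasible point. Then $V(c)=V_U(\theta,c,\beta)$ is finite and concave. By Alexandrov's theorem [6] it has a second order expansion almost everywhere. So for almost all $c$ there is $C>0$ with

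$$V(c+e)+V(c-e)-2V(c)\ge-C|e|^2\quad\text{for all small }e,$$

where it suffices to test rational $e$. If $\bar x$ attains $V(c)$, then $V(c-e)\le V(c)+e\cdot\bar x$. For feasible $x\in U$ we conclude that

$$f_c(x)\ge V(c+e)+e\cdot x\ge V(c)+e\cdot(x-\bar x)-C|e|^2 .$$

The choice $e=(x-\bar x)/(2C)$ proves (c). □

Two examples show the role of condition (3).

**Example 1.** Consider

$$\min\ x_1-c\cdot x\quad\text{s.t.}\quad x_1-x_2y-dy\ge\beta\quad\text{for all }y\in[-1+b_1,\,1-b_2].$$

For all small $(c,\beta,d,b)$ the minimizer is $\bar x=(\beta,-d)$. It lies in the null set $\{x_2=-d\}$, where the lower level value function has no proximal subgradient. Every index $y$ in the interval is active.

**Example 2.** Let $0<\alpha<1$. Let $\gamma$ be the Cantor function of a symmetric Cantor set in $[0,1]$ of dimension $\alpha$, so that $\gamma$ is Hölder continuous of order $\alpha$. Take $f=x_2$ and $v=x_2-\int_0^{x_1}\gamma$. Suppose $c_2<1$ and $c_1/(1-c_2)\in(0,1)$ is not dyadic. Then the minimizer of (NLP) satisfies $\gamma(x_1)=c_1/(1-c_2)$, so $x_1$ lies in the Cantor set. Hence Theorem 1(a) fails if the exponent 2 in (3) is replaced by $1+\alpha$.

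## 4 Linear and convex problems

We now perturb only linear terms of the objectives and right-hand sides:

$$\min\ F(x)-c\cdot x\quad\text{s.t.}\quad G_l(x,y)-d_l\cdot y+h(g(x,y)-b)\ge\beta_l\quad\text{for all }y,\ l\in J.\tag{7}$$

We impose the following convexity assumption.

**AC** For each $l\in J$ and each $\lambda\in\operatorname{dom}h^*$, at least one of the following holds.

1. $L_l(x,y,\lambda)+a(x)$ is convex in $(x,y)$ for some $a\in C^2(\mathbb R^n)$.
2. $D_y^2L_l(x,y,\lambda)$ is positive definite for all $(x,y)$.

Affine functions $G_l$ and $g$ satisfy AC for every $h$. Example 1 shows that convexity in $y$ alone would not suffice for the next theorem.

**Theorem 2.** *Let AC hold, and let $N$ be any null set in the space of the variables $(d,b,x)$. For almost all $(c,\beta,d,b)$ the following is true at every local minimizer $\bar x$ of (7) at which each lower level problem has a Kuhn-Tucker point.*

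*(a) The minimizer $\bar x$ is nondegenerate, and $(d,b,\bar x)\notin N$.*

*(b) Each lower level problem, active or not, has a unique solution and a unique multiplier. They form a nondegenerate Kuhn-Tucker point.*

*(c) If $F$ is concave and all functions $L_l(\cdot,\cdot,\lambda)$, $\lambda\in\operatorname{dom}h^*$, are convex, then exactly $n$ of the $p$ constraints are active.*

PROOF. Put $\theta=(d,b)$ and

$$v_l(\theta,x)=\inf_y\{G_l(x,y)-d_l\cdot y+h(g(x,y)-b)\}.$$

This function is Borel, since the minima over $|y|\le i$, $i\in\mathbb N$, are lower semicontinuous. Problem (7) is (NLP) with $f=F$. Add to $N$ all $(\theta,x)$ for which some lower level problem has a degenerate Kuhn-Tucker point. By Lemma 1 and Fubini's theorem, $N$ remains null.

Let $(y_l,\lambda_l)$ be a Kuhn-Tucker point of the $l$-th lower level problem at $\bar x$. Fenchel's inequality gives

$$v_l(x)\ge\psi_l(x):=\inf_y\{L_l(x,y,\lambda_l)-d_l\cdot y\}-\lambda_l\cdot b-h^*(\lambda_l).\tag{8}$$

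By AC, $L_l$ is convex in $y$, so for $x=\bar x$ the infimum is attained at $y_l$. Since $\lambda_l\in\partial h(g(\bar x,y_l)-b)$, the number $\psi_l(\bar x)$ is the lower level objective value at $y_l$. Hence $y_l$ is a solution and $v_l(\bar x)=\psi_l(\bar x)$.

The vector $\xi_l=\nabla_xL_l(\bar x,y_l,\lambda_l)$ is a proximal subgradient of $\psi_l$ at $\bar x$. In case 1 of AC this follows from the gradient inequality for $L_l+a$ at $(\bar x,y_l)$. In case 2 the Implicit Function Theorem shows that $\psi_l$ is $C^2$ near $\bar x$, with $\nabla\psi_l(\bar x)=\xi_l$. By (8), $\xi_l$ is also a proximal subgradient of $v_l$. So $\bar x$ is supported, and Theorem 1 applies.

Theorem 1(a) shows that $(y_l,\lambda_l)$ is nondegenerate. Any other lower level solution $y$ gives equality in Fenchel's inequality and attains the infimum in (8), so $(y,\lambda_l)$ is also a Kuhn-Tucker point. The solution set is convex, because the lower level objective is a supremum of convex functions of $y$. Since $(y_l,\lambda_l)$ is isolated, $y=y_l$. This proves (b) and (N1). Conditions (N2) and (N3) follow from Theorem 1(b),(c).

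Under the assumptions of (c), inequality (8) gives $v_l(x)\ge v_l(\bar x)+\xi_l\cdot(x-\bar x)$ for all $x$. Suppose fewer than $n$ constraints are active, and choose $e\ne0$ orthogonal to the active $\xi_l$. Then $\bar x+te$ is feasible for small $t$, and $(\nabla F(\bar x)-c)\cdot e=0$ by (N2). By concavity, the objective value at $\bar x+te$ is at most that at $\bar x$. This contradicts (N3). More than $n$ active constraints are excluded by (N2). □

In case (c), problem (7) is a reverse convex program. The last argument is related to the theory of basic solutions of such programs by Hillestad and Jacobsen [8].

We specialize to linear data and a nonempty closed convex set $K$:

$$\text{(LGSIP)}:\quad\min\ c_0\cdot x\quad\text{s.t.}\quad A_0x+B_0y-b_0\ge0\quad\text{for all }y\in Y(x)=\{y\mid Ax+By-b\in K\}.$$

**Corollary 1.** *Fix arbitrary $K$, $A_0$, $A$ and $B$. For almost all $(c_0,b_0,B_0,b)$ the following holds.*

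*(a) Let $\bar x$ be a local minimizer such that $Y(\bar x)$ is bounded and $A\bar x+By-b\in\operatorname{int}K$ for some $y$. Then $\bar x$ is nondegenerate and exactly $n$ constraints are active.*

*(b) If $K=\mathbb R^q_+$, these conclusions hold at every local minimizer $\bar x$. The lower level solutions are nondegenerate vertices of $Y(\bar x)$, and near $\bar x$ the feasible set is a simplicial cone with apex $\bar x$. In particular, there is no local minimizer if $p<n$.*

*In case (b) the exceptional data lie in a closed null set. This is also true in the space of all data $(A_0,A,B,c_0,b_0,B_0,b)$.*

PROOF. Apply Theorem 2 with $F=0$, $G=A_0x$, $g=Ax+By$, $c=-c_0$, $\beta=b_0$, and with $-d_l$ the rows of $B_0$. In (a), compactness gives lower level solutions and Slater's condition gives multipliers.

In (b) we may assume $c_0\ne0$. The set $\{x\mid Y(x)=\emptyset\}$ is open and feasible, so it contains no local minimizer. At a local minimizer the lower level linear programs are therefore feasible and bounded below, and they have Kuhn-Tucker points. Since the Hessians vanish, nondegeneracy means that exactly $m$ constraints are active, with independent gradients and nonzero multipliers. These bases stay optimal near $\bar x$. So each $v_l$ is affine there with gradient $\xi_l$, which gives the description of the feasible set.

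Finally, the data violating (b) form a semialgebraic set by the Tarski-Seidenberg theorem. It is null for fixed $A_0,A,B$, and hence also in the space of all data. The closure of a semialgebraic null set is null. □

Corollary 1(b) gives the theorem of Stein and Still without their Slater assumption $\mathrm{AL}_3$. In [17, Theorem 3] the vertex property of $\bar x$ is worded in terms of the projected semi-feasible set. What is derived there, in formula (20), is the local description of the feasible set stated above.

## 5 Nonconvex problems

Without AC there may be many lower level solutions, and condition (3) is no longer automatic. We first give two sufficient conditions for it. The link between the derivative of $\Pi$ and the second order behavior of $h$, which is used in the first condition, goes back to Rockafellar [14]. The index $l$ is omitted in the next lemma.

**Lemma 4.** *Let $h$ be finite, and let $\bar y$ be a local minimizer of $\varphi(\bar x,\cdot)$ with multiplier $\lambda$. Put $z=g(\bar x,\bar y)$, $u=z+\lambda$, $\Lambda=D_yg(\bar x,\bar y)$ and $\xi=\nabla_xL(\bar x,\bar y,\lambda)$. Assume one of the following.*

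*(i) $\Pi$ is differentiable at $u$, with Jacobian $T$. The space $W=\{\eta\mid\Lambda\eta\in\operatorname{im}T\}$ is zero, or $\operatorname{im}\Lambda+\operatorname{im}T=\mathbb R^q$. With the pseudoinverse $T^+$, the quadratic form*

$$S(\eta)=\eta\cdot D_y^2L(\bar x,\bar y,\lambda)\eta+\Lambda\eta\cdot(T^+-I)\Lambda\eta$$

*is nonsingular on $W$.*

*(ii) The origin is interior to $\nabla_yG(\bar x,\bar y)+\Lambda^T\partial h(z)$.*

*Then, for $(x,y)$ near $(\bar x,\bar y)$,*

$$\varphi(x,y)\ge\varphi(\bar x,\bar y)+\xi\cdot(x-\bar x)-C|x-\bar x|^2.\tag{9}$$

PROOF. Write $\Delta=(\Delta x,\Delta y)=(x-\bar x,y-\bar y)$.

*Case (i).* Put $r(e)=h(z+e)-h(z)-\lambda\cdot e$. With $D^2L$ the Hessian in $(x,y)$, Taylor's formula gives

$$\varphi(x,y)-\varphi(\bar x,\bar y)=\xi\cdot\Delta x+\tfrac12\Delta\cdot D^2L\,\Delta+r(g(x,y)-z)+o(|\Delta|^2).\tag{10}$$

The Moreau envelope $u'\mapsto\min_{z'}\{h(z')+\frac12|z'-u'|^2\}$ has gradient $I-\Pi$. Hence $T$ is symmetric, and it is positive semidefinite because $\Pi$ is monotone. Expand the envelope at $u+a$ to second order, and compare with the trial point $z'=z+e$. This gives

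$$r(e)\ge a\cdot e-\tfrac12a\cdot Ta-\tfrac12|e|^2+o(|a|^2),$$

with equality for $e=\Pi(u+a)-z=Ta+o(|a|)$. The equality case and the choice $a=(T+\varepsilon I)^{-1}e$ yield

$$r(\Pi(u+a)-z)=\tfrac12a\cdot(T-T^2)a+o(|a|^2),\tag{11}$$

$$r(e)\ge\tfrac12e\cdot\big((T+\varepsilon I)^{-1}-I\big)e+o(|e|^2)\quad\text{for each fixed }\varepsilon>0.\tag{12}$$

We claim that $S$ is positive definite on $W$. Assume $W\ne\{0\}$. The continuous map $\Phi(\eta,a)=g(\bar x,\bar y+\eta)-\Pi(u+a)$ vanishes at $0$ and has the surjective derivative $(\Lambda,-T)$ there. Let $R$ be a right inverse of this derivative, and let $\Lambda\eta=Ta$. For every $\varepsilon>0$ and all small $t>0$, the map

$$w\mapsto w-\Phi(t(\eta,a)+Rw)$$

sends the ball $|w|\le\varepsilon t$ into itself. Brouwer's theorem gives zeros $(\eta_t,a_t)=t(\eta,a)+o(t)$ of $\Phi$. By local minimality, (10) and (11),

$$0\le\varphi(\bar x,\bar y+\eta_t)-\varphi(\bar x,\bar y)=\tfrac12t^2S(\eta)+o(t^2).$$

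So $S\ge0$ on $W$, and nonsingularity proves the claim.

Let $S_\varepsilon$ be the form $S$ with $T^+$ replaced by $(T+\varepsilon I)^{-1}$. As $\varepsilon\downarrow0$, it increases to $S$ on $W$ and to $\infty$ outside $W$. By compactness of the unit sphere, some $S_\varepsilon$ is positive definite on $\mathbb R^m$. Insert (12) for this $\varepsilon$ into (10). The resulting quadratic form in $\Delta$ equals $\frac12S_\varepsilon(\Delta y)$ for $\Delta x=0$. It is therefore at least $\delta|\Delta y|^2-C|\Delta x|^2$ with some $\delta>0$, and (9) follows.

*Case (ii).* Uniformly for $\lambda'$ in the compact set $\partial h(z)$,

$$\varphi(x,y)-\varphi(\bar x,\bar y)\ge\nabla_{(x,y)}L(\bar x,\bar y,\lambda')\cdot\Delta-C|\Delta|^2 .$$

By (ii) there is $\delta>0$ such that, for any $\Delta y\neq0$, some $\lambda'$ gives $\nabla_yL=\delta\Delta y/|\Delta y|$. The right-hand side is then at least $\delta|\Delta y|-C|\Delta x|-C|\Delta|^2$. This proves (9) for small $\Delta$ with $|\Delta y|>C'|\Delta x|$, if $C'$ is large. For $|\Delta y|\le C'|\Delta x|$ take $\lambda'=\lambda$. □

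By Example 1, affine perturbations no longer suffice, so we use localized ones. For each rational ball $U\subset\mathbb R^n$ fix a smooth function $\chi_U$ with compact support that equals 1 on $U$. For each pair of rational balls $Z\subset\operatorname{int}Z'$ in $\mathbb R^m$ fix a smooth function $\chi_{Z,Z'}$ that equals 1 on $Z$ and vanishes outside $Z'$. An *elementary perturbation* of $(F,G,g)$ does one of the following:

- it adds $\chi_U(x)x_i$ to $F$;
- it adds $\chi_U(x)\chi_{Z,Z'}(y)$ times $1$, $y_i$ or $|y|^2$ to one $G_l$;
- it adds $\chi_U(x)\chi_{Z,Z'}(y)$ times $1$ or $y_i$ to one component of $g$.

List these perturbations as $E_1,E_2,\dots$, and choose any $\varepsilon_i>0$ with $\sum\varepsilon_i\|E_i\|_{C^2}<\infty$. Let the coefficients $\omega_i$ be independent and uniformly distributed on $[-\varepsilon_i,\varepsilon_i]$.

**Theorem 3.** *Let $(F,G,g)$ be arbitrary $C^2$-data, and let $h$ be any closed proper convex function. Consider (GSIP) with the data $(F,G,g)+\sum_i\omega_iE_i$. With probability one, every local minimizer at which A1 and A2 hold is nondegenerate.*

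PROOF. From now on $F,G,g$ denote the perturbed data. Lemma 2 involves only countably many pairs $(\rho,Z)$. We may therefore assume that $h$ is finite and Lipschitz, that $y$ ranges over a fixed rational ball $Z$, and that the active indices are interior to $Z$. In doing so we intersect $\mathcal R$ with the set where the new proximal map is differentiable.

A *frame* consists of a rational ball $U$ and finitely many pairs of rational balls $Z_j\subset\operatorname{int}Z_j'$, where the $Z_j'\subset Z$ are pairwise disjoint. There are countably many frames, so we may discard a null event for each. On $U\times Z_j$ the data have the form

$$F=F^0-c\cdot x,\qquad G_l=G_l^0-\beta_{lj}-d_{lj}\cdot y+t_{lj}|y|^2,\qquad g=g^0-b_j+M_jy .$$

The *frame parameters* $(c,\beta,d,t,b,M)$ have a joint density. They are independent of the remaining coefficients, which determine $F^0,G^0,g^0$. Put $L_l^0=G_l^0+\lambda\cdot g^0$ and

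$$w_{lj}(x)=\min_{y\in Z_j}\big\{G_l^0(x,y)-d_{lj}\cdot y+t_{lj}|y|^2+h(g^0(x,y)-b_j+M_jy)\big\}.$$

This function is continuous in $(\omega,x)$, locally Lipschitz in $x$, and independent of $c$ and $\beta$. For $x\in U$, the $l$-th constraint holds on $Z_j$ if and only if $w_{lj}(x)\ge\beta_{lj}$.

*Step 1: There are at most $n$ active pairs.* Suppose a feasible point $\bar x$ has $n+1$ active pairs. In a suitable frame, $n+1$ of the equations $w_{lj}(\bar x)=\beta_{lj}$ hold. These $\beta_{lj}$ then lie in a Lipschitz image of $U$ in $\mathbb R^{n+1}$, which has probability zero.

Now let $\bar x$ be a local minimizer with distinct active indices $y_1,\dots,y_s$. Choose a frame with $\bar x\in\operatorname{int}U$ and $y_j\in\operatorname{int}Z_j$. Let $\mathcal A$ be the set of all $(l,j)$ such that $(l,y_j)$ is active. Near $\bar x$ the problem is

$$\min\ F^0(x)-c\cdot x\quad\text{s.t.}\quad w_{lj}(x)\ge\beta_{lj},\quad(l,j)\in\mathcal A.\tag{13}$$

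This has the form (NLP), where $\theta$ collects all coefficients other than $c$ and these $\beta_{lj}$. For $(l,j)\in\mathcal A$, the point $y_j$ is the only minimizer defining $w_{lj}(\bar x)$. So the minimizers defining $w_{lj}(x)$ tend to $y_j$ as $x\to\bar x$. We shall show that, almost surely, $\bar x$ is supported in (13).

*Step 2: Multipliers.* Lemma 3 and Clarke's calculus [2] give, almost surely,

$$\nabla F(\bar x)=\sum_{(l,j)\in\mathcal A}\mu_{lj}\xi_{lj},\qquad\mu_{lj}\ge0,$$

where $\xi_{lj}$ is a convex combination of limits of gradients $\nabla w_{lj}(x)$ with $x\to\bar x$.

Let $w_{lj}$ be differentiable at a point $x$ near $\bar x$, with minimizer $y$. Then $w_{lj}-\beta_{lj}$ touches $\varphi_l$ from below at $(x,y)$, so $(\nabla w_{lj}(x),0)$ belongs to the set (1). The subgradients of $h$ are bounded, and the multipliers at $y_j$ form a convex set. Passing to limits and convex combinations, we obtain

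$$\xi_{lj}=\nabla_xL_l(\bar x,y_j,\lambda_{lj})\quad\text{for some multiplier }\lambda_{lj}\text{ of }Q_l(\bar x)\text{ at }y_j .$$

*Step 3: A Lipschitz parametrization.* Let $\mathcal A_+$ be the set of pairs with $\mu_{lj}>0$, and put $J_j=\{l\mid(l,j)\in\mathcal A_+\}$. There are finitely many possibilities for these sets, so we regard them as fixed. In this step $j$ runs over the indices with $J_j\ne\emptyset$. Define

$$\nu_{lj}=\frac{\mu_{lj}}{\sum_{l'\in J_j}\mu_{l'j}},\qquad\lambda_j=\sum_{l\in J_j}\nu_{lj}\lambda_{lj},\qquad u_j=g(\bar x,y_j)+\lambda_j .$$

By convexity $\lambda_j\in\partial h(g(\bar x,y_j))$, so $\lambda_j=u_j-\Pi(u_j)$. All Lagrangians contain $\lambda$ through the same linear term. Hence $\sigma=(x,\mu_{\mathcal A_+},(y_j),(u_j))$, with $x=\bar x$, solves the system

$$\begin{aligned}
c&=\nabla F^0(x)-\sum_{(l,j)\in\mathcal A_+}\mu_{lj}\nabla_xL_l^0(x,y_j,\lambda_j),\\
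b_j&=g^0(x,y_j)+M_jy_j-\Pi(u_j),\\
\sum_{l\in J_j}\nu_{lj}d_{lj}&=\sum_{l\in J_j}\nu_{lj}\big(\nabla_yL_l^0(x,y_j,\lambda_j)+2t_{lj}y_j\big)+M_j^T\lambda_j,\\
\beta_{lj}&=G_l^0(x,y_j)-d_{lj}\cdot y_j+t_{lj}|y_j|^2+h(\Pi(u_j)),\qquad(l,j)\in\mathcal A_+,
\end{aligned}\tag{14}$$

in which $\lambda_j$ stands for $u_j-\Pi(u_j)$.

Pick $l_j\in J_j$. For the other $l\in J_j$ use $e_{lj}=d_{lj}-d_{l_jj}$ as a parameter in place of $d_{lj}$, and put $e_{l_jj}=0$. Let $\pi=(c,(b_j),(d_{l_jj}),\beta_{\mathcal A_+})$, and let $\tau$ collect the other frame parameters. Then $\dim\pi=\dim\sigma$. For fixed $F^0,G^0,g^0$, system (14) takes the form $\pi=\Psi(\sigma,\tau)$, where $\Psi$ is locally Lipschitz for $\mu_{\mathcal A_+}>0$. Applying (M1) to $(\sigma,\tau)\mapsto(\Psi(\sigma,\tau),\tau)$, we obtain two facts.

(α) Almost surely, (14) has only countably many solutions $\sigma$.

(β) Given a null set in $(\sigma,\tau)$-space, almost surely no solution lies in it.

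If $(l,j)\in\mathcal A\setminus\mathcal A_+$, then $\beta_{lj}$ does not occur in (14). By (α), the equation $w_{lj}(x)=\beta_{lj}$ holds at a solution with probability zero. So almost surely $\mathcal A_+=\mathcal A$.

*Step 4: The point $\bar x$ is supported.* We verify the assumptions of Lemma 4 outside a null set of $(\sigma,\tau)$, and then use (β).

Suppose first that $J_j=\{l\}$, so that $\lambda_{lj}=\lambda_j$. For almost all $u_j$ the Jacobian $T=D\Pi(u_j)$ exists. Fix $\sigma$, and compose $\Lambda=D_yg^0(x,y_j)+M_j$ with the orthogonal projection onto $\ker T$. For almost all $M_j$ this map from $\mathbb R^m$ to $\ker T$ has maximal rank. If it is injective, then $W=\{0\}$. If it is surjective, then $\operatorname{im}\Lambda+\operatorname{im}T=\mathbb R^q$. For fixed $\sigma$ and $M_j$, the parameter $t_{lj}$ enters $S$ only through the term $2t_{lj}|\eta|^2$. So $S$ is nonsingular on $W$ for all but finitely many $t_{lj}$, and condition (i) holds.

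Suppose next that $|J_j|\ge2$, and let $l\in J_j$. The Kuhn-Tucker condition says that $d_{lj}$ lies in the convex set

$$\nabla_yG_l^0(x,y_j)+2t_{lj}y_j+\Lambda^T\partial h(\Pi(u_j)),\tag{15}$$

which depends only on $(\sigma,t,M)$. The third line of (14) gives

$$d_{lj}=\bar d_j+e_{lj}-\sum_{l'\in J_j}\nu_{l'j}e_{l'j},$$

where $\bar d_j$ also depends only on $(\sigma,t,M)$. All weights lie strictly between 0 and 1, so $d_{lj}$ is a surjective affine function of the parameters $e_{l'j}$. The boundary of a convex set is null. Outside a null set of $(\sigma,\tau)$, the vector $d_{lj}$ therefore avoids the boundary of (15). At our solution it is thus an interior point, which is condition (ii).

Almost surely, then, (9) holds at every active pair. The minimizers defining $w_{lj}(x)$ tend to $y_j$, so $\xi_{lj}$ is a proximal subgradient of $w_{lj}$ at $\bar x$.

*Step 5: Conclusion.* Let $N$ be the set of $(\theta,x)$ with $x\in U$ such that, for some $(l,j)\in\mathcal A$, the problem $Q_l(x)$ has a degenerate Kuhn-Tucker point with $y\in\operatorname{int}Z_j$. Lemma 1, applied to the parameters $(d_{lj},b_j)$, and Fubini's theorem show that $N$ is null. Now apply Theorem 1 to (13). Together with Step 1, its parts (a), (b) and (c) give (N1), (N2) and (N3). □

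**Corollary 2.** *Fix a closed proper convex function $h$. The data $(F,G,g)$ for which every local minimizer satisfying A1 and A2 is nondegenerate are dense in the strong Whitney $C^2$-topology.*

PROOF. Let a neighborhood of the given data be defined by a positive continuous tolerance function. Each $E_i$ has compact support. Choose $\varepsilon_i$ so that $\varepsilon_i\|E_i\|_{C^2}$ is less than $2^{-i}$, and less than $2^{-i}$ times the minimum of the tolerance on that support. Then all perturbed data lie in the neighborhood, and Theorem 3 applies. □

For $K=\mathbb R^q_+$ this gives the density of the condition conjectured in [17], for any number $p$ of constraints. For $h=\max$, assumption A2 is automatic, and for $p=1$ a perturbation of $G$ can be moved inside the maximum. One then recovers, under A1, the density of the nondegeneracy condition of [7]. The same corollary now applies to index sets defined by semidefinite, second order cone or arbitrary closed convex set constraints.
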